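\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\grad}{\mathtt{grad}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Sharp convergence rates for low-cardinality community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Locale algorithm of Wang and Kolter maximizes a relaxation of modularity by exact block updates on sparse nonnegative unit vectors. They proved that on a graph with $n$ nodes, the smallest squared projected gradient among $T$ random iterations is $O(n/T)$ in expectation. In this paper, we improve the rate of the same algorithm to $O(1/T^2)$. The constant is explicit and independent of the edge weights and the starting point, and no nondegeneracy is assumed. The exponent $2$ is optimal. For fixed cardinality and embedding dimension our constant is $2^{O(n)}$, and we show that every exponent above $1$ requires a constant $2^{\Omega(n)}$. We also prove that the expected squared projected gradient of the last iterate is $O(n^{3/2}/\sqrt T)$, which is optimal in $T$. These bounds hold even though the iterates may diverge almost surely, and even though the cyclic version of the algorithm may never approach stationarity.
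\end{abstract}

\section{Introduction}
Modularity maximization is a standard way to divide a network into communities, and its most popular heuristics move one node at a time. Wang and Kolter \cite{wk} relax this move by letting a node belong to up to $k$ communities. Their Locale algorithm represents each node by a nonnegative unit vector with at most $k$ nonzero entries, and repeatedly replaces one vector by its exact best response. Their main theorem \cite[Theorem 2]{wk} is an $O(1/T)$ rate under random node selection. The quantity bounded in its proof is the expected \emph{squared} norm of the projected gradient at the best iterate, so it guarantees a gradient of norm $\epsilon$ within $O(n/\epsilon^2)$ iterations.

In this paper, we determine the worst-case rate of this algorithm. We show that the \emph{unsquared} norms, summed over the entire infinite run, have expectation at most $136n(20\min\{r/k,n\})^{nk}$, where $r$ is the embedding dimension. This improves the rate from $1/T$ to $1/T^2$ and the iteration count from $1/\epsilon^2$ to $1/\epsilon$. The earlier proof charges slow iterations to the whole range of the objective. We charge them only to the objective values at which slow iterations can occur, and this set is small on every graph.

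Our second contribution is a set of matching lower bounds. For fixed $k\ge2$ and $r\ge8$, the best constant in a bound $C(n)/T^\alpha$ is at most $2n$ for $\alpha\le1$, is $2^{\Theta(n)}$ for $1<\alpha\le2$, and is infinite for $\alpha>2$. Thus the new bound overtakes the old one only after exponentially many iterations, and no other analysis of this algorithm can avoid that. Our third contribution concerns the last iterate, which is the one the algorithm returns. We give a bound with a polynomial constant and the optimal dependence on $T$, and an almost sure rate faster than $1/T$ on each fixed graph.

\section{Background and related work}
\paragraph{Notation.}
A graph has $n\ge2$ nodes, symmetric weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$, and $2m=\sum_id_i>0$. Let $B$ have zero diagonal and entries $b_{ij}=\frac1{2m}(a_{ij}-\frac{d_id_j}{2m})$ for $i\ne j$. We write $e(t)$ for a basis vector, $[r]=\{1,\dots,r\}$, and $\norm{\cdot}$ for the Euclidean or Frobenius norm. Unsubscripted $c$ and $C$ are positive constants that may change from line to line.

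\paragraph{The low-cardinality update.}
Fix $1\le k\le r$ and let $\mathbb S=\{v\in\R^r_+:\norm v=1,\ \card(v)\le k\}$. The problem is to maximize
\[
Q(V)=\sum_{ij}b_{ij}v_i^Tv_j\quad\text{over}\quad V=(v_1,\dots,v_n)\in\Omega=\mathbb S^n ,
\]
which is the objective of \cite{wk} up to an additive constant. Let $q_i=\sum_jb_{ij}v_j$. The Locale update of node $i$ replaces $v_i$ by a maximizer of $q_i^Tu$ over $u\in\mathbb S$. If $q_i$ has a positive entry, the maximizer keeps the (at most) $k$ largest positive entries and normalizes \cite[Proposition 1]{wk}. In \emph{random order}, the updated nodes are independent and uniform. As in \cite[Appendices A and B]{wk}, the projected gradient is $\grad(V)=P_\Omega(V+VB)-V$, where $P_\Omega$ returns any nearest point of $\Omega$.

\paragraph{Rates for block coordinate methods.}
Zhang, Liu, Wen and Zhang \cite{zhang} studied the same relaxation earlier. For a cyclic proximal method with the cardinality constraint dropped, they proved an $O(1/T)$ rate for the squared KKT residual. Without sign and cardinality constraints, the update is the mixing method \cite{mixing}. For that method, Erdogdu et al.\ \cite{erdogdu} proved a global $O(1/T)$ rate, and local linear convergence under a quadratic decay condition.

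\paragraph{\L ojasiewicz inequalities.}
The Kurdyka--\L ojasiewicz (KL) inequality gives faster asymptotic rates for methods whose progress dominates the squared step length \cite{abs,latafat,chorobura}. The closest results to ours are by Josz \cite{josz} and Yang \cite{yang}. Josz proves that the smallest gradient norm of gradient descent is $o(1/T)$ on definable functions with bounded gradient trajectories. Yang treats randomized proximal block updates, allowing cardinality constraints, and proves that the square roots of the full model decreases are almost surely summable and that the iterates converge. These results concern one objective at a time and do not give an iteration bound computable from the problem size. They also do not cover the Locale update, whose iterates can diverge (Proposition~\ref{prop:bad}). Our main bound is nonasymptotic, uniform over all graphs of a given size, and matched by lower bounds.

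\paragraph{Tools from earlier work.}
As in \cite{latafat,yang}, we measure the slope after a virtual full projected step. Our estimate of near-critical values is a quantitative Sard theorem in the sense of Yomdin \cite{yomdin}, and its proof adapts the talweg argument of D'Acunto and Kurdyka \cite{dk} to products of spheres. The exponential lower bound uses a variant of Nesterov's Chebyshev--Rosenbrock function \cite{go,jarre}, and the cyclic example builds on the cycle of Powell \cite{powell}.

\section{The convergence rate of the Locale algorithm}
In this section, we state the upper bounds. We first treat the best iterate, then the last iterate, and finally the asymptotics on a fixed graph. The starting point $V^0\in\Omega$ is arbitrary throughout.

\subsection{A quadratic rate for every graph}
\paragraph{The coordinate gap.}
Updating node $i$ increases $Q$ by $\gamma_i(V)=2\max_{u\in\mathbb S}q_i^T(u-v_i)$. We call $\Gamma(V)=\sum_i\gamma_i(V)$ the \emph{gap}. It vanishes exactly when no single node can improve $Q$, and Lemma~\ref{lem:shadow} shows that
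\[
\norm{\grad(V)}^2\le\Gamma(V).
\]
Hence every upper bound below also holds for the squared projected gradient. Write $Q_t=Q(V^t)$ and $\Gamma_t=\Gamma(V^t)$, and set
\[
K=\big(20\min\{r/k,\,n\}\big)^{nk},\qquad L=136\,nK .
\]
These constants stay bounded as $r$ grows, so they also apply when empty communities are created on demand.

\paragraph{A weighted telescoping sum.}
The argument of \cite{wk} rests on $\sum_t(Q_{t+1}-Q_t)\le2$, which gives $\E\min_{t<T}\Gamma_t\le2n/T$. The sum remains bounded when each term is divided by $\sqrt{\Gamma_t}$.

\begin{proposition}\label{prop:path}
Let $V^0,V^1,\ldots\in\Omega$ be any sequence along which $Q$ is nondecreasing, and let $\Delta_t=\min\{Q_{t+1}-Q_t,\Gamma_t\}$. Then
\[
\sum_{t:\,\Gamma_t>0}\frac{\Delta_t}{\sqrt{\Gamma_t}}\le136K .
\]
\end{proposition}
The proof is in Appendix~\ref{app:path}. Averaging over the chosen node gives our main result.

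\begin{theorem}\label{thm:main}
For every graph and every tie-breaking rule, the Locale algorithm in random order satisfies
\[
\E\sum_{t=0}^\infty\sqrt{\Gamma_t}\le L,\qquad
\E\min_{t<T}\Gamma_t\le\frac{2L^2}{T^2}\quad\text{for all }T\ge1 .
\]
Moreover, $\sum_t\sqrt{\Gamma_t}\le2\lambda L$ with probability at least $1-2e^{-\lambda}$, for every $\lambda>0$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. In particular, the expected number of iterations in the whole run with $\norm{\grad(V^t)}>\epsilon$ is at most $L/\epsilon$.

\paragraph{Other orders and the mixing method.}
The proof uses the order only through $\E[\Delta_t\mid\text{past}]\ge\Gamma_t/n$. The theorem therefore holds for the greedy order. With $t$ counting sweeps, it also holds whenever the first node of each sweep is uniformly random, as in random reshuffling. The same proof covers the mixing method: take $\mathbb S$ to be the whole unit sphere, $B$ any symmetric matrix with zero diagonal and $\sum_{ij}|b_{ij}|\le1$, and $K=7^{nr}$. Only the pattern $S_i=[r]$ is then needed in Appendix~\ref{app:path}.

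\subsection{The last iterate}
The gap is not monotone, since a run can linger near a saddle point and then leave it. Random order makes the departure time hard to predict, and this yields a bound for the last iterate.

\begin{theorem}\label{thm:last}
Suppose that the update is a function of $(V,i)$ and that repeating it immediately changes nothing. Then, in random order, for every graph and every $T\ge2$,
\[
\E\,\Gamma_T\le\frac{2n^{3/2}}{\sqrt{T-1}} .
\]
\end{theorem}
The proof is in Appendix~\ref{app:last}. The hypothesis holds for the rule of \cite{wk} when the remaining ties are broken by index.

\subsection{Faster rates on a fixed graph}
Both exponents improve when the constants may depend on the instance and, for the last iterate, on the run.

\begin{theorem}\label{thm:fixed}
For every graph, $k$ and $r$, there are $\delta,C>0$ such that, in random order and from every starting point, $\E\min_{t<T}\Gamma_t\le CT^{-2-\delta}$. Moreover, with $Q_\infty=\lim_tQ_t$, almost surely
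\[
Q_\infty-Q_T=O(T^{-1-\delta})\quad\text{and}\quad\Gamma_T=O(T^{-1-\delta}).
\]
\end{theorem}
The proof is in Appendix~\ref{app:fixed}.

\section{Worst-case results}
In this section, we show that the rates above are sharp in the senses stated in the introduction. The lower bounds are for the projected gradient, so they also hold for the gap. Fix $k\ge2$ and $r\ge\max\{k,8\}$. An \emph{instance} is a weighted graph without self-loops together with a starting point. No instance below depends on tie-breaking.

\paragraph{Optimality of the exponents and of the constant.}
\begin{theorem}\label{thm:lower}
Let $\epsilon>0$. There is $c=c(\epsilon)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $T\ge1$, some instance with $20$ nodes has $\min_{t\le T}\norm{\grad(V^t)}^2\ge c/T^2$ in every update order.
\item[(b)] For every $T\ge1$, some instance with $20$ nodes has $\E\norm{\grad(V^T)}^2\ge c/\sqrt T$ in random order.
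\item[(c)] A single instance has $\min_{t\le T}\norm{\grad(V^t)}^2\ge cT^{-2-\epsilon}$ for all $T\ge1$ in every update order.
\item[(d)] For every large $n$, there are $T\ge2^{cn}$ and an instance with $n$ nodes that has $\min_{t\le T}\norm{\grad(V^t)}^2\ge T^{-1-\epsilon}$ in every update order.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Parts (a) and (b) match Theorems~\ref{thm:main} and~\ref{thm:last}, and part (c) shows that no single $\delta$ serves all graphs in Theorem~\ref{thm:fixed}. Part (d) with $\epsilon=(\alpha-1)/2$, part (a) with idle nodes added, and the upper bounds give the following.

\begin{corollary}
Let $C_\alpha(n)$ be the supremum of $T^\alpha\,\E\min_{t<T}\norm{\grad(V^t)}^2$ in random order, over all $T\ge1$ and all instances with $n\ge20$ nodes. For fixed $k$ and $r$ as above,
\[
C_\alpha(n)\le2n\ \ (\alpha\le1),\qquad C_\alpha(n)=2^{\Theta(n)}\ \ (1<\alpha\le2),\qquad C_\alpha(n)=\infty\ \ (\alpha>2).
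\]
\end{corollary}

\paragraph{Divergence and the cyclic order.}
An exact update can move a vector far while gaining almost nothing. This has two consequences.

\begin{proposition}\label{prop:bad}
(a) On some instance, in random order, almost surely neither $V^t$ nor its Gram matrix converges.
(b) On some instance, a cyclic order gives $\inf_t\norm{\grad(V^t)}>0$.
\end{proposition}
The proof is in Appendix~\ref{app:bad}. By (a), no theorem that concludes convergence of the iterates can cover the Locale algorithm in general. A footnote in \cite{wk} states that the $O(1/T)$ proof extends to the cyclic order. By (b), this fails for general starting points.

\section{Conclusion}
We have shown that the worst-case rate of the randomized Locale algorithm is $\Theta(1/T^2)$ for the best iterate and $\Theta(1/\sqrt T)$ for the last, and that beating $1/T$ costs an exponential constant. These are statements about stationarity and do not imply global optimality. Two questions remain open. When $k$ or $r$ grows with $n$, our bounds on the constant, $2^{\Omega(n)}$ and $2^{O(nk\log n)}$, do not match. Our lower bounds also use weighted graphs and chosen starting points, so unweighted graphs started from singletons may behave better.

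\appendix
\section{Proof of Proposition~\ref{prop:path}}\label{app:path}
With $\pi_i=d_i/2m$, we have $\sum_j|b_{ij}|\le\frac12+\pi_i(1-\pi_i)\le\frac34$, and also $\sum_{ij}|b_{ij}|\le2$. Inner products in $\mathbb S$ lie in $[0,1]$. Hence
\begin{equation}\label{eq:basic}
\norm{B}_{\rm op}\le\tfrac34,\qquad\norm{q_i}\le\tfrac34,\qquad\Gamma\le4,\qquad\max_\Omega Q-\min_\Omega Q\le2 .
\end{equation}
Let $r'=\min\{r,nk\}$. A \emph{pattern} is a tuple $S=(S_1,\dots,S_n)$ of nonempty subsets of $[r']$, each of size at most $k$. There are at most $(er'/k)^{nk}\le K/7^{nk}$ patterns. Let $M_S\subset\R^d$ be the product of the full unit spheres of the spaces $\R^{S_i}$, where $n\le d=\sum_i|S_i|\le nk$. On $M_S$, the squared norm of the Riemannian gradient of $Q$ is the polynomial
\[
G_S(x)=\sum_i\big(\norm{\nabla_iQ(x)}^2-(x_i^T\nabla_iQ(x))^2\big),
\]
of degree at most $4$, where $\nabla_i$ is the gradient in $x_i\in\R^{S_i}$. Define the set of near-critical values
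\[
Z(\eta)=\bigcup_S\{Q(x):x\in M_S,\ G_S(x)\le\eta^2\}.
\]
We show that a small gap occurs only near these values, and then that they have small Lebesgue measure $|Z(\eta)|$.

\begin{lemma}\label{lem:shadow}
Let $V\in\Omega$, $\Gamma=\Gamma(V)$ and $V'=P_\Omega(V+VB)$. Then $\norm{V'-V}^2\le\Gamma$, $\ 0\le Q(V')-Q(V)\le2\Gamma$, and $Q(V')\in Z(4\sqrt\Gamma)$.
\end{lemma}
\begin{proof}
Let $D=V'-V$. Since $V'$ is at least as close to $V+VB$ as $V$ is,
\[
\norm D^2\le2\langle VB,D\rangle=2\sum_iq_i^T(v_i'-v_i)\le\Gamma .
\]
The second claim follows from $Q(V')-Q(V)=2\langle VB,D\rangle+\langle DB,D\rangle$ and $|\langle DB,D\rangle|\le\norm D^2$.

Permuting the $r$ coordinates preserves $Q$ and $\Gamma$, so we may assume that the supports $S_i$ of the vectors $v_i'$ form a pattern. Let $\Pi$ be the orthogonal projection onto the tangent space of $M_S$ at $V'$. A neighborhood of $V'$ in $M_S$ lies in $\Omega$, so optimality of $V'$ gives $\Pi(VB-D)=0$. The Riemannian gradient at $V'$ is therefore $2\Pi(V'B)=2\Pi(D+DB)$, whose norm is at most $4\norm D$.
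\end{proof}

\begin{lemma}\label{lem:sard}
Each $Z(\eta)$ is a union of at most $4K$ compact intervals, and $\int_0^\infty|Z(\eta)|\,\eta^{-2}\,d\eta\le5K$.
\end{lemma}
\begin{proof}
Fix $S$ and drop the subscript from $M_S$ and $G_S$. By \cite{milnor}, a subset of $\R^N$ defined by polynomial equations of degree at most $p$ has at most $p(2p-1)^{N-1}$ connected components. So the compact set $\{(x,z)\in M\times\R:G(x)+z^2=\eta^2\}$ has at most $4\cdot7^d$ components, and $Q$ maps each onto an interval. Summing over patterns gives the first claim.

For $y\in Q(M)$, let $\mu_S(y)=\min\{\sqrt{G(x)}:x\in M,\ Q(x)=y\}$. By Tonelli's theorem, the second claim follows by summing over patterns the inequality
\begin{equation}\label{eq:talweg}
\int_{Q(M)}\frac{dy}{\mu_S(y)}\le2d\,3^d2^n\le5\cdot7^d ,
\end{equation}
whose last step uses $n\le d$ and $d(6/7)^d\le5/2$. To prove its first step, define
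\[
\Psi:M\times\R^n\times\R\to\R^d,\qquad\Psi(x,\lambda,\nu)=\nu\nabla Q(x)+(\lambda_ix_i)_{i}-\nabla G(x).
\]
The domain has dimension $d+1$. For a regular value $w$ of $\Psi$, the set $\mathcal C=\Psi^{-1}(w)$ is a smooth curve, cut out transversally by $n$ quadratic equations and $d$ equations of degree at most $3$.

Let $\xi$ be one of the $d$ scalar coordinates of $x$. By Sard's theorem, almost every $z\in[-1,1]$ is a regular value of $\xi$ on $\mathcal C$. The points of $\mathcal C$ with $\xi=z$ are then nonsingular solutions of a square polynomial system, so by B\'ezout's theorem there are at most $3^d2^n$ of them. The area formula gives $\int_{\mathcal C}|d\xi|\le2\cdot3^d2^n$. Summing over the coordinates, $\int_{\mathcal C}\norm{dx}\le2d\,3^d2^n$.

Almost every $y\in Q(M)$ is a regular value of $Q$ on $M$. For such $y$, let $x$ minimize $G(x)+w^Tx$ on $M\cap\{Q=y\}$. The Lagrange conditions say that $x$ lifts to a point of $\mathcal C$. Since all points of $M$ have norm $\sqrt n$, we also have $0<G(x)\le\mu_S(y)^2+2\sqrt n\norm w$. Along $\mathcal C$ we have $|dQ|\le\sqrt G\,\norm{dx}$. A second use of the area formula gives
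\[
\int_{Q(M)}\frac{dy}{\sqrt{\mu_S(y)^2+2\sqrt n\norm w}}\le\int_{\mathcal C\cap\{G>0\}}\frac{|dQ|}{\sqrt G}\le2d\,3^d2^n .
\]
By Sard's theorem we may let $w\to0$ through regular values, and Fatou's lemma gives \eqref{eq:talweg}.
\end{proof}

Now fix $\eta>0$. The intervals $[Q_t,Q_t+\Delta_t)$ are disjoint. If $\Gamma_t\le\eta^2$, Lemma~\ref{lem:shadow} and $\Delta_t\le\Gamma_t$ place this interval inside $Z(4\eta)+[-2\eta^2,\eta^2]$. By Lemma~\ref{lem:sard},
\[
\sum_{t:\,\Gamma_t\le\eta^2}\Delta_t\le|Z(4\eta)|+12K\eta^2 .
\]
Multiply by $\eta^{-2}$ and integrate over $0<\eta\le4$:
\[
\sum_{t:\,\Gamma_t>0}\Delta_t\Big(\frac1{\sqrt{\Gamma_t}}-\frac14\Big)\le20K+48K .
\]
Since $\Gamma_t\le4$, the bracket is at least $1/(2\sqrt{\Gamma_t})$, and the proposition follows.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\mathcal F_t$ be the history up to $V^t$, and let $i_t$ be the next node. Then $\Delta_t=\gamma_{i_t}(V^t)$, so $\E[\Delta_t\mid\mathcal F_t]=\Gamma_t/n$. Put $A_t=\sqrt{\Gamma_t}$. Proposition~\ref{prop:path} gives
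\[
\E\Big[\sum_{s\ge t}A_s\,\Big|\,\mathcal F_t\Big]=n\,\E\Big[\sum_{s\ge t:\,\Gamma_s>0}\frac{\Delta_s}{\sqrt{\Gamma_s}}\,\Big|\,\mathcal F_t\Big]\le L\quad\text{for every }t .
\]
Let $Y=\sum_tA_t$. As in Khas'minskii's lemma, we sum out the indices from last to first and obtain
\begin{equation}\label{eq:moments}
\E Y^j\le j!\,\E\sum_{t_1\le\dots\le t_j}A_{t_1}\cdots A_{t_j}\le j!\,L^j .
\end{equation}
The case $j=1$ is the first claim. The case $j=2$ gives the second, because $\min_{t<T}\Gamma_t\le(Y/T)^2$. Finally, $\E e^{Y/2L}\le\sum_{j\ge0}2^{-j}=2$, and Markov's inequality gives the tail bound.\qed

\section{Proof of Theorem~\ref{thm:last}}\label{app:last}
Generate the random order from two independent sources. The first is a sequence $j_1,j_2,\dots$ in which $j_1$ is uniform and $j_{l+1}$ is uniform on $[n]\setminus\{j_l\}$. The second is a sequence of coin tosses. The first iteration uses $j_1$. Each later iteration repeats the previous node with probability $1/n$, and otherwise uses the next $j_l$.

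Let $U^l$ be the point obtained by updating $j_1,\dots,j_l$. Repeats change nothing, so $V^T=U^J$, where $J-1\sim\mathrm{Bin}(T-1,1-1/n)$ is independent of the sequence $(U^l)$. For $l\ge1$ we have $\gamma_{j_l}(U^l)=0$, so the conditional expected gain from $U^l$ to $U^{l+1}$ is $\Gamma(U^l)/(n-1)$. By \eqref{eq:basic}, $\sum_{l\ge1}\E\,\Gamma(U^l)\le2(n-1)$. Every atom of a binomial law with variance $\sigma^2$ has mass at most $1/\sigma$. Therefore
\[
\E\,\Gamma_T=\sum_{l\ge1}\Pr(J=l)\,\E\,\Gamma(U^l)\le\frac{2(n-1)\,n}{\sqrt{(T-1)(n-1)}}\le\frac{2n^{3/2}}{\sqrt{T-1}} .
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Let $\mu=\min_S\mu_S$ on the compact set $I=\bigcup_SQ(M_S)$, where $\mu_S=\infty$ outside $Q(M_S)$. This function is bounded and semialgebraic, and its sublevel sets $Z(\eta)$ are compact. By \eqref{eq:talweg}, $1/\mu$ is integrable. So $Z(0)$ has measure zero, and being semialgebraic it is finite.

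On each side of a zero $y_0$ from which $I$ accumulates at $y_0$, the Puiseux expansion gives $\mu(y)=(c+o(1))|y-y_0|^\theta$, and integrability forces $\theta<1$. Outside any neighborhood of $Z(0)$, $\mu$ is bounded away from zero. Hence $\dist(y,Z(0))\le C\mu(y)^{2\beta}$ on $I$ for some $\beta\in(\frac12,1)$. By Lemma~\ref{lem:shadow},
\begin{equation}\label{eq:loj}
\dist(Q(V),Z(0))\le C\,\Gamma(V)^\beta\quad\text{for all }V\in\Omega .
\end{equation}
Disjointness of the intervals $[Q_t,Q_{t+1})$ now gives $\sum_{t:\Gamma_t\le\epsilon}\Delta_t\le C\epsilon^\beta$ for $\epsilon\le4$. Fix $\vartheta\in(1-\beta,\frac12)$. Summing over dyadic ranges of $\Gamma_t$ yields $\sum_{t:\Gamma_t>0}\Delta_t\Gamma_t^{\vartheta-1}\le C$. So the argument for \eqref{eq:moments} applies to $A_t=\Gamma_t^\vartheta$, and each moment of $Y=\sum_t\Gamma_t^\vartheta$ is bounded uniformly in $V^0$. Thus
\[
\E\min_{t<T}\Gamma_t\le\E\,(Y/T)^{1/\vartheta}\le CT^{-1/\vartheta}.
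\]
Choose $\delta>0$ with $2+\delta\le1/\vartheta$ and $1+\delta<\beta/\vartheta$.

Almost surely $Y<\infty$, so $\Gamma_t\to0$ and $Q_\infty\in Z(0)$. For large $t$, \eqref{eq:loj} reads $Q_\infty-Q_t\le C\Gamma_t^\beta$. Some $t\in[T/2,T]$ has $\Gamma_t\le(2Y/T)^{1/\vartheta}$, so monotonicity gives $Q_\infty-Q_T=O(T^{-\beta/\vartheta})=o(T^{-1-\delta})$.

Consequently, the events $H_t=\{\Delta_t\ge t^{-1-\delta}/n\}$ occur only finitely often. By L\'evy's conditional Borel--Cantelli lemma, $\sum_t\Pr(H_t\mid\mathcal F_t)<\infty$ almost surely. But $\Pr(H_t\mid\mathcal F_t)\ge1/n$ whenever $\Gamma_t\ge t^{-1-\delta}$, since some node has $\gamma_i\ge\Gamma_t/n$. Hence $\Gamma_t<t^{-1-\delta}$ for all large $t$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Reduction to planar systems}
A \emph{planar system} has $N$ nodes. Node $i$ has a \emph{plane} $(\alpha_i,\alpha_i')$, which is a pair of distinct elements of $[6]$, and a vector
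\[
v_i=\cos\theta_i\,e(\alpha_i)+\sin\theta_i\,e(\alpha_i'),\qquad\theta_i\in[0,\pi/2].
\]
The system has real symmetric couplings $c_{ij}$ with $c_{ii}=0$, and a vector $h_i$ in the plane of each node. Unspecified couplings are zero. The objective is $F(\theta)=\sum_{i<j}c_{ij}v_i^Tv_j+\sum_ih_i^Tv_i$.

The \emph{field} $f_i\in\R^2$ is the restriction of $\sum_jc_{ij}v_j+h_i$ to the plane of $i$. An update of $i$ is \emph{regular} if $f_i$ has a positive entry, and it then sets $v_i$ to the normalized positive part of $f_i$. With $\clip$ the projection onto $[0,\pi/2]$, define the residual
\[
\res(\theta)=\max_i|\clip(\theta_i+\partial_iF(\theta))-\theta_i| .
\]

\begin{lemma}\label{lem:embed}
Suppose that $W\ge1$ bounds every $\sum_j|c_{ij}|$ and $\norm{h_i}_\infty$. There is a graph without self-loops on the $N$ nodes and $18$ further nodes, called anchors, with $1\le m=O(WN^2)$, and there are vectors for the anchors, such that for every $\theta$:
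\begin{enumerate}
\item[(i)] Locale updates do not move the anchors;
\item[(ii)] every regular update coincides with the Locale update;
\item[(iii)] $\norm{\grad(V)}\ge\res(\theta)/(2\pi m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\in[9]$, place two anchors $o_s,o_s'$ at $w_s$, where $w_s=e(s)$ for $s\le8$ and $w_9=(e(7)+e(8))/\sqrt2$. Let $U=24WN$ and extend the couplings as follows.
\begin{itemize}
\item A node $i\le N$ is coupled to $o_s$ by $(h_i)_s$ if $s$ is in its plane, by $-W$ for the other $s\le6$, by $16W$ for $s=7,8$, and by $-24W$ for $s=9$.
\item Distinct anchors $o_s,o_t$ with $\min\{s,t\}\le6$ are coupled by $-U$.
\item The anchors $o_s,o_s'$ are coupled by $40U$.
\end{itemize}
The row sums $R_i$ of the extended matrix lie in $[W,11W]$ for $i\le N$ and in $[31U,41U]$ for anchors. Hence $a_{ij}=c_{ij}+\sqrt{R_iR_j}\ge0$ for all $i\ne j$. Take these as edge weights, with $a_{ii}=0$. With $\Sigma=\sum_j\sqrt{R_j}$ we get $d_i=\sqrt{R_i}\,\Sigma$ and $2m=\Sigma^2=O(WN^2)$. Therefore $b_{ij}=c_{ij}/2m$.

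For $o_s$ and $o_s'$, the positive part of $q$ is a positive multiple of $w_s$. Indeed, the couplings $-U$ outweigh the nodes $i\le N$ on every coordinate in $[6]\setminus\{s\}$, and the coupling $40U$ dominates on the support of $w_s$. For $s\ge7$ it is the only contribution to coordinates $7$ and $8$. This proves (i). For $i\le N$, the vector $2mq_i$ equals $f_i$ on the plane of $i$. It is nonpositive elsewhere, because of the couplings $-W$ and because $16<24/\sqrt2$. This proves (ii).

For (iii), the vector $v_i+q_i$ is nonpositive outside the plane of $i$. Since $\norm{q_i}<1$, its part in the plane has norm at most $2$ and angle $\theta_i+\chi$ with $|\chi|<\pi/2$. The component of this part orthogonal to $v_i$ is $\partial_iF/2m$. So $\chi$ has the sign of $\partial_iF$, and $|\chi|\ge|\partial_iF|/4m$. The projection of $v_i+q_i$ onto $\mathbb S$ is its normalized positive part, which has angle $\clip(\theta_i+\chi)$. Thus the angle changes by at least $|\clip(\theta_i+\partial_iF)-\theta_i|/4m$, and the chord is at least $2/\pi$ times the angle.
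\end{proof}

It now suffices to construct planar systems whose updates are all regular and whose residuals stay large. A system can be enlarged by adding uncoupled idle nodes with $h_i=e(\alpha_i)$ and $\theta_i=0$.

\subsection{Parts (a) and (b)}
Take two nodes in the plane $(1,2)$ with $c_{12}=1$. All updates below are regular.

For (a), let $h_1=h_2=\tau e(2)$ with $\tau=1/(2T)$, and start at $\theta=0$. An update raises the larger angle by at most $\arcsin\tau\le\pi\tau/2$, so both angles are at most $\pi/4$ up to time $T$. There $\partial_1F+\partial_2F=\tau(\cos\theta_1+\cos\theta_2)\ge\tau$, and hence $\res\ge\tau/2$.

For (b), let $h_1=h_2=-e(1)/2$ and start both nodes at the same angle $\theta^0$. An update sets the angle to $g(\theta')$, where $\theta'$ is the other angle and $g(\theta')$ is the clipped angle of $(\cos\theta'-\frac12,\sin\theta')$. The map $g$ is continuous, fixes $0$ and $\pi/2$, and satisfies $g(\theta')\ge\theta'$.

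Among the first $T$ iterations, keep those that update one of the two nodes, and let $l_T$ count the maximal runs of equal nodes in this list. If $l_T=l\ge1$, the two angles are the iterates $g^l(\theta^0)$ and $g^{l-1}(\theta^0)$. In each iteration, the count increases with probability $2/20$ while it is zero and with probability $1/20$ afterwards. So $\Pr(l_T\ge1)\ge1/10$, and $l_T$ can be coupled to within $1$ of a $\mathrm{Bin}(T,1/20)$ variable. By Chebyshev's inequality, that variable is within $\sqrt T$ of its mean except with probability at most $1/20$. Hence some $l\ge1$ has $\Pr(l_T=l)\ge c/\sqrt T$.

By continuity, choose $\theta^0$ with $g^l(\theta^0)=\pi/4$. When $l_T=l$, the other angle is some $\theta'\le\pi/4$, and its partial derivative is $\sin(\pi/4-\theta')+\frac12\sin\theta'\ge\frac13$. So $\res\ge\frac13$ with probability at least $c/\sqrt T$.

\subsection{Simulating polynomials}
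Parts (c) and (d) need objectives that are nonlinear in a single variable. We produce them with helper nodes.

\begin{lemma}\label{lem:jet}
For every polynomial $g$ and integer $p\ge2$, there are $\lambda>0$, $\omega\in\R$, and finitely many functions $\psi_l(x)=\sqrt{(y_l+w_lx)^2+\eta_l^2}$ with $y_l,\eta_l>0$, such that as $x\to0$,
\[
\lambda\sqrt{1-x^2}+\omega x+\sum_l\psi_l(x)=\mathrm{const}+g(x)+O(x^{p+1}).
\]
\end{lemma}
\begin{proof}
Call $(u(0),\dots,u^{(p-2)}(0))$ the jet of $u$. Take $\lambda>|g''(0)|$. It suffices to match the jet of $\sum_l\psi_l''$ with that of $g''+\lambda(1-x^2)^{-3/2}$, whose first entry is positive.

For $z\ne0$ and $\eta>0$, every positive multiple of $\sqrt{(x-z)^2+\eta^2}$ has the required form. The second derivative of this function is $2\kappa_\eta(x-z)$, where $\kappa_\eta(x)=\frac12\eta^2(x^2+\eta^2)^{-3/2}$ is an approximate identity as $\eta\to0$. Let $\mathcal K$ be the convex cone generated by the jets of these translates. If $u\ge0$ is smooth with compact support, the jet of $u*\kappa_\eta$ lies in $\overline{\mathcal K}$ and tends to the jet of $u$. So $\overline{\mathcal K}$ contains the open half-space of jets with positive first entry. In finite dimension, a convex set contains the interior of its closure, so $\mathcal K$ contains this half-space too.
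\end{proof}

Fix $p$ and a finite list of polynomials. Take \emph{main} nodes $i$ with planes $(\alpha_i,1)$, where $\alpha_i\in\{2,3,4,5\}$ and coupled main nodes have different $\alpha_i$. Write $x_i=\sin\theta_i$. Give node $i$ a real number $\omega_i$ and a polynomial $g_i$ from the list. With the data of Lemma~\ref{lem:jet} for $g_i$, set $h_i=\lambda e(\alpha_i)+(\omega+\omega_i)e(1)$. For each $l$, add a \emph{helper} in the plane $(6,1)$, coupled only to $i$ with coupling $w_l$, and with $h=\eta_le(6)+y_le(1)$.

A helper at angle $\phi$ contributes $\eta_l\cos\phi+(y_l+w_lx_i)\sin\phi$ to $F$. For $x_i$ at most a small constant $\bar x\le\frac12$, this equals $\psi_l(x_i)\cos(\phi-\phi_l^*(x_i))$, where $\phi_l^*\in(0,\pi/2)$ and $w_l\sin\phi_l^*=\psi_l'$. Let $\Phi(x)$ be the maximum of $F$ over the helper angles. When all $x_i\le\bar x$,
\begin{equation}\label{eq:Phi}
\Phi(x)=\mathrm{const}+\sum_{i<j}c_{ij}x_ix_j+\sum_i\big(\omega_ix_i+g_i(x_i)+\varepsilon_i(x_i)\big),
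\end{equation}
where $\varepsilon_i$ is analytic, $\varepsilon_i(x)=O(x^{p+1})$ and $\varepsilon_i'(x)=O(x^p)$. The first entry of each field is $\lambda$ or $\eta_l$, so all updates are regular. We always start the helpers at their optimal angles, and we extend $x^t$ to real $t$ by linear interpolation.

\begin{lemma}\label{lem:sim}
With $c>0$ depending only on $p$ and the list, in every update order:
\begin{enumerate}
\item[(i)] $\Phi(x^t)\ge\Phi(x^0)$ for all real $t\ge0$, and $c\sum_{t=0}^{T-1}\norm{x^{t+1}-x^t}^2\le\Phi(x^T)-\Phi(x^0)$ for all integers $T\ge0$;
\item[(ii)] if all $x_i\le\bar x$, then $\res(\theta)\ge c\min\big\{1,\max_i|\min\{x_i,-\partial_i\Phi(x)\}|\big\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $x_i\in[0,1]$, $F$ is $\lambda\sqrt{1-x_i^2}$ plus an affine term, so it is $\lambda$-strongly concave. It is therefore nondecreasing along the segment to its maximizer, and it gains at least $\lambda/2$ times the squared length of that segment. Helper updates do not decrease $F$. Since $\Phi\ge F$ with equality at the start, (i) follows.

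The residual of a helper is at least $c|\phi-\phi_l^*|$. So the derivative of $F$ in $x_i$, which is $\partial_i\Phi+\sum_lw_l(\sin\phi_l-\sin\phi_l^*)$, lies within $C\res$ of $\partial_i\Phi$. Since $\theta_i\le\pi/4$, the residual of a main node is at least $\min\{\pi/4,|\min\{\theta_i,-\partial F/\partial\theta_i\}|\}$. Changing the variable from $\theta_i$ to $x_i$ multiplies both arguments of the inner minimum by factors in $[\frac12,2]$. As the minimum is $1$-Lipschitz in each argument, (ii) follows.
\end{proof}

\subsection{Part (c)}
Take one main node with $g=-x^p$, $p\ge3$, and $\omega_1=0$. After shrinking $\bar x$, we have $cx^{p-1}\le-\Phi'(x)\le Cx^{p-1}$ on $[0,\bar x]$. Start at a small $x^0\in(0,\bar x)$. By Lemma~\ref{lem:sim}(i), $x^t\le x^0$ for all $t$.

Let $\mu_t=\min_{s\le t}x^s$. At time $t$, each helper is at $\phi_l^*(x^s)$ for some $s\le t$. By convexity of $\psi_l$, it contributes $\psi_l'(x^s)\ge\psi_l'(\mu_t)$ to $\partial F/\partial x$. So with the helpers held fixed, $\partial F/\partial x$ at $x=\mu_t$ is at least $\Phi'(\mu_t)$. Strong concavity gives $\mu_{t+1}\ge\mu_t-C\mu_t^{p-1}$. For small $x^0$ this implies $\mu_{t+1}^{2-p}\le\mu_t^{2-p}+C$, and so $\mu_T\ge cT^{-1/(p-2)}$. Lemma~\ref{lem:sim}(ii) gives $\res\ge cT^{-1-1/(p-2)}$ at all times $t\le T$. It remains to choose $p$ with $2/(p-2)\le\epsilon$.

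\subsection{Part (d)}
\paragraph{Construction.}
Choose $p\ge3$ and $M=2^J\ge4$ with
\begin{equation}\label{eq:choice}
\frac{p-1}{p-2}<(1+\epsilon)\frac{\log(M-2)}{\log M},
\end{equation}
and set $\delta=1/(4M^2)$, $\beta=2-2\delta$ and $\kappa=\delta^2/2$. Constants below depend only on $p$ and $M$. Let $s=J\nu$ with $\nu$ a large integer. The variables are $z_0\ge0$ and $z_j^+,z_j^-\ge0$ for $j\in[s]$. Put $u_0=z_0$, $u_j=z_j^++z_j^-$, $y_j=z_j^+-z_j^-$ and $\ell_j=\beta u_{j-1}-1$, and define
\begin{equation}\label{eq:E}
E(z)=\kappa(1-u_0)^2+\sum_{j=1}^s(u_j^2-2y_j\ell_j+\ell_j^2)\ \ge\ \sum_{j=1}^s(u_j-|\ell_j|)^2 .
\end{equation}
Start with $z_0=0$, and with $z_j^+$ and $z_j^-$ equal to the positive and negative parts of $\ell_j$. There $E=\kappa$ and all $u_j\le1$.

Let $\zeta=2^{-s/(p-2)}$ and $x=\zeta z$. The quadratic part of $-\zeta^2E(x/\zeta)$ does not depend on $\zeta$. Its diagonal coefficients take three values, which give the list of polynomials $g_i$. Only variables with equal or consecutive $j$ interact, so we can assign $\alpha_i$ by the sign $\pm$ and the parity of $j$, giving $z_0$ the sign $+$. By \eqref{eq:Phi}, we obtain a planar system with $\Theta(s)$ nodes and $W=O(1)$ such that on $[0,2]^{2s+1}$,
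\[
\Phi(\zeta z)=\mathrm{const}-\zeta^2\big(E(z)+\xi(z)\big),\qquad|\xi|\le Cs\zeta^{p-1},\quad|\partial_i\xi|\le C\zeta^{p-1}.
\]
Note that $\zeta^{p-1}=\zeta2^{-s}=o(2^{-s})$. Let $t^*\le\infty$ be the first real time at which $u_0=1-1/M$.

\paragraph{The path stays bounded.}
As long as $t\le t^*$ and $z\in[0,2]^{2s+1}$, Lemma~\ref{lem:sim}(i) gives $E\le\kappa+o(1)\le\delta^2$. So $|u_j-|\ell_j||\le\delta$ by \eqref{eq:E}. If $u_{j-1}\le1+\delta$, then $|\ell_j|\le1$ and hence $u_j\le1+\delta$. Since $u_0\le1$, all coordinates are at most $1+\delta<2$. By continuity, these bounds hold for all $t\le t^*$.

\paragraph{The path is long.}
Let $\Lambda(u)=|2u-1|$, which is $2$-Lipschitz. For $t\le t^*$ we have $|u_j-\Lambda(u_{j-1})|\le4\delta$, and therefore
\[
|u_{j+J}-\Lambda^J(u_j)|\le4\delta M=1/M .
\]
A \emph{crossing} of $u_j$ is a time interval with $u_j\le1/M$ at one end and $u_j\ge1-1/M$ at the other. During a crossing, $u_j$ visits the points $1/M,\dots,(M-1)/M$ in monotone order, and on these points $\Lambda^J$ alternates between $0$ and $1$. So each crossing of $u_j$ contains $M-2$ nonoverlapping crossings of $u_{j+J}$. If $t^*<\infty$, then $[0,t^*]$ is a crossing of $u_0$, and $u_s$ has total variation at least $\frac12(M-2)^\nu$ on it.

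On the other hand, $E\ge0$ shows that $\Phi$ gains at most $\zeta^2$ up to time $\lfloor t^*\rfloor$. By Lemma~\ref{lem:sim}(i), the squared steps of $z$ up to that time sum to at most $C$. Each step changes at most one coordinate, so by Cauchy--Schwarz the variation of $u_s$ on $[0,t^*]$ is at most $\sqrt{Ct^*}+2$. Hence
\[
t^*>T:=\lfloor c(M-2)^{2\nu}\rfloor .
\]

\paragraph{The gradient stays large.}
Take an iterate with $t\le T$, and let $\eta=\max_i|\min\{z_i,\partial_iE(z)\}|$, where $i$ ranges over all $2s+1$ variables. Set to zero every coordinate that is at most $\eta$. The Hessian of $E$ has bounded absolute row sums. So with $\eta'=C\eta$, the new point satisfies
\[
\partial_iE\ge-2\eta'\ \text{ for all }i,\qquad|\partial_iE|\le2\eta'\ \text{ if }z_i>0,\qquad u_0\le1-1/M .
\]
At this point, put $\rho_j=y_j-\ell_j$ and $\rho_{s+1}=0$. Then
\[
\tfrac12\,\partial E/\partial z_j^\pm=u_j\mp\ell_j-\beta\rho_{j+1},\qquad
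\tfrac12\,\partial E/\partial z_0=-\kappa(1-u_0)-\beta\rho_1 .
\]
We claim that $|\rho_j|\le2|\rho_{j+1}|+\eta'$. There are three cases.
\begin{itemize}
\item If exactly one of $z_j^\pm$ is positive, then $|\rho_j|=|u_j\mp\ell_j|$ for that sign, and the two-sided bound applies.
\item If both are positive, then $|\rho_j|\le u_j+|\ell_j|=\max_\pm(u_j\mp\ell_j)$, and the two-sided bound applies to both signs.
\item If both vanish, then $\rho_j=-\ell_j$, and $\mp\ell_j\ge\beta\rho_{j+1}-\eta'$ for both signs.
\end{itemize}
Thus $|\rho_1|\le(2^s-1)\eta'$. The condition for $z_0$ then gives $\kappa/M\le2^{s+1}\eta'$, so $\eta\ge c2^{-s}$.

Since $|\partial_i\xi|=o(2^{-s})$, Lemma~\ref{lem:sim}(ii) gives $\res\ge c\zeta2^{-s}$. Given a large $n$, take the largest $\nu$ for which the graph has at most $n$ nodes, and fill up with idle nodes. Then $s=\Theta(n)$, $m=O(s^2)$ and $T\ge2^{cn}$. By Lemma~\ref{lem:embed} and \eqref{eq:choice}, for all $t\le T$,
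\[
\norm{\grad(V^t)}^2\ge c\,s^{-4}\,4^{-s(p-1)/(p-2)}\ge T^{-1-\epsilon}.
\]
This completes the proof.\qed

\section{Proof of Proposition~\ref{prop:bad}}\label{app:bad}
We again construct planar systems and apply Lemma~\ref{lem:embed}.

\paragraph{Part (a).}
Let nodes $1,2,3$ have planes $(1,3)$, $(2,3)$, $(1,2)$. Let $c_{12}=1$, $c_{13}=c_{23}=-1$, $h_1=4e(1)$, $h_2=4e(2)$ and $h_3=e(1)+e(2)$. The fields are
\[
f_1=(4-\cos\theta_3,\ \sin\theta_2),\quad f_2=(4-\sin\theta_3,\ \sin\theta_1),\quad f_3=(1-\cos\theta_1,\ 1-\cos\theta_2).
\]
Start with $\theta_1,\theta_2>0$. These angles stay positive, so all updates are regular. Updating node $1$ gives $\theta_1\le\theta_2/3$. If node $3$ is updated next, convexity of $1-\cos$ gives $\tan\theta_3\ge3$. Likewise, updating node $2$ and then node $3$ gives $\tan\theta_3\le\frac13$. Almost surely both pairs of updates occur infinitely often. So the inner product $\cos\theta_3$ between node $3$ and the anchor $o_1$ does not converge.

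\paragraph{Part (b).}
For $i\in\mathbb Z/3$, take a node $X_i$ in the plane $(1,2)$, a node $Y_i$ in the plane $(1,3)$, and a node $Y_i'$ in the plane $(2,3)$. Their vectors $h$ are $-15(e(1)+e(2))$, $2e(1)$ and $2e(2)$, respectively. Within each of the families $X$, $Y$, $Y'$, all couplings are $1$. Both $Y_i$ and $Y_i'$ are coupled to $X_i,X_{i-1},X_{i-2}$ by $-1,6,9$, respectively. Round $t\ge0$ updates $X_t,Y_t,Y_t'$ in this order, with indices modulo $3$. Three rounds followed by the anchors form one cyclic sweep.

Let $\theta_t$ and $\theta_t'$ be the angles that $Y_t$ and $Y_t'$ receive in round $t$. Let $I_t=[0.24,0.26]$ for even $t$ and $I_t=[0.48,0.52]$ for odd $t$. We show by induction that round $t$ puts $X_t$ at $e(1)$ for even $t$ and at $e(2)$ for odd $t$, and that
\[
\varrho_t:=\theta_t/\theta_{t-1}\in I_t,\qquad\theta_t'/\theta_{t-1}'\in I_{t+1}.
\]
Choose the starting point as if rounds $-3,-2,-1$ had followed this rule, with $\theta_{-3}=\theta_{-3}'=\epsilon_0$ small and positive. All angles $\theta_t,\theta_t'$ then lie in $(0,\epsilon_0]$.

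In round $t$, exactly one of $X_{t-1},X_{t-2}$ is at $e(1)$. So the first entry of the field of $X_t$ is
\[
-14-\cos\theta_{t-3}+6\cos\theta_{t-2}+9\cos\theta_{t-1}
=\tfrac12\theta_{t-3}^2\big(1-6\varrho_{t-2}^2-9\varrho_{t-2}^2\varrho_{t-1}^2+O(\epsilon_0^2)\big).
\]
For small $\epsilon_0$, the bracket exceeds $0.4$ for even $t$ and is below $-0.3$ for odd $t$. By symmetry, the second entry has the opposite sign. So the update is regular and moves $X_t$ as claimed.

The field of $Y_t$ is then $(H_t+O(\epsilon_0^2),\ \sin\theta_{t-1}+\sin\theta_{t-2})$, where $H_t=4-1+9=12$ for even $t$ and $H_t=4+6=10$ for odd $t$. Hence
\[
\varrho_t=\frac{1+1/\varrho_{t-1}}{H_t}+O(\epsilon_0^2).
\]
The main term lies in $[0.243,0.257]$ for even $t$ and in $[0.484,0.517]$ for odd $t$, so $\varrho_t\in I_t$. The same computation with the parities exchanged applies to $Y_t'$. This completes the induction.

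At every iteration, the nodes $X_i$ hold the positions from three consecutive rounds, so one of them differs from the other two. Its field is $-1+O(\epsilon_0^2)$ on the coordinate it occupies and $1+O(\epsilon_0^2)$ on the other. Hence $\res\ge\frac12$ at every iteration.\qed

\end{document}
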